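\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\s}{\sigma}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\W}{\mathbf W}
\newcommand{\E}{\mathbb E}
\newcommand{\lr}{\leftrightarrow}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title{Sampling from a Gibbs measure by means of PCA\\ without decay of correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai Pra, Scoppola and Scoppola studied a parallel dynamics that flips each spin with probability of order $\delta$. Its stationary measure approaches the Gibbs measure in total variation if $\delta^2|V|\to0$ and certain correlations decay fast. For arbitrary summable ferromagnetic pair interactions, at any temperature, we replace these two hypotheses by one condition, which is necessary and sufficient up to constant factors in $\delta$: a relative change of temperature of order $\delta$ must be undetectable. In particular $\delta^2|V|\to0$ alone suffices outside a set of temperatures of vanishing measure. It also suffices for all spin glasses on the Nishimori line.
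\end{abstract}

\tableofcontents

\section{Introduction}

A Probabilistic Cellular Automaton (PCA) is a Markov chain in which, given the present configuration, all spins are redrawn at once and independently. Such chains suit parallel computation, but their invariant measure is hard to prescribe. For instance, no PCA with positive transition probabilities is reversible for the planar Ising model \cite{KV}.

Building on \cite{ISS}, Dai Pra, Scoppola and Scoppola \cite{DSS} proposed an approximate solution. They attach to a pair interaction on a finite set $V$ a reversible PCA, with an inertial term that makes the flip probabilities of order $\delta$. Their main theorem states that its invariant measure $\pi^{PCA}$ approaches the Gibbs measure $\pi^G$ in total variation under two hypotheses:
\begin{itemize}
\item[(a)] $\delta^2|V|\to0$;
\item[(b)] the observable $X$ in \eqref{XY} below has variance $O(|V|)$ under $\pi^{PCA}$ and under a second perturbation of $\pi^G$, uniformly for $\delta$ in an interval $[0,\delta_0]$.
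\end{itemize}
They verify (b) under Dobrushin's uniqueness condition, and ask what happens beyond it, in particular for ferromagnets. Procacci, Scoppola and Scoppola \cite{PSS} treated the planar nearest neighbour model at very low temperature by a contour expansion. Mixing at high temperature is studied in \cite{FK}, and the bias of the closely related discrete Langevin samplers in \cite{GSB}. The convergence proofs of \cite{DSS,PSS} rest on fast decay of correlations. This is not available near a critical point, or for general long range or disordered couplings.

Here we dispense with decay of correlations. We show that in every ferromagnet the parallel updating acts like an increase of the temperature by a factor between $1+c\delta$ and $1+C\delta$, uniformly in the volume. Theorem \ref{main} turns this into upper and lower bounds on the distance between $\pi^{PCA}$ and $\pi^G$, assuming neither (a) nor (b). The proofs are in Section \ref{proofs}. Section \ref{glass} treats a class of frustrated interactions by a different argument.

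\subsection{Definitions}

Let $V$ be a finite set with $|V|\ge2$, and let $\mathbf J=(J_{ij})_{i,j\in V}$ be a symmetric matrix with zero diagonal. For $\s\in\{-1,1\}^V$ put
\[
H(\s)=-\sum_{i,j}J_{ij}\s_i\s_j,\qquad \pi_\beta(\s)\propto e^{-\beta H(\s)},\qquad \pi^G=\pi_1 .
\]
For $q>0$ and $\delta=e^{-2q}$, the PCA of \cite{DSS} moves from $\s$ to $\tau$ with probability proportional to $\exp[\sum_{i,j}J_{ij}\s_i\tau_j+q\sum_i\s_i\tau_i]$. Write
\[
x_i=\s_i\sum_jJ_{ij}\s_j,\qquad \phi_i=e^{-2x_i},\qquad f=\prod_i(1+\delta\phi_i).
\]
The spins flip independently, with probabilities $\delta\phi_i/(1+\delta\phi_i)$. The reversible measure is
\begin{equation}\label{pca}
\pi^{PCA}=\frac{f\,\pi^G}{\pi^G(f)}\ \propto\ \prod_i\big(e^{x_i}+\delta e^{-x_i}\big).
\end{equation}
Except in Section \ref{glass}, our only assumption is
\begin{equation}\label{hyp}
J_{ij}\ge0,\qquad \max_i\sum_jJ_{ij}\le J .
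\end{equation}
The number $J$ is arbitrary, so the temperature is not restricted. Under \eqref{hyp} the mean number of flips per step is of order $\delta|V|$. The letters $c,C,\delta_0$ denote positive constants that depend only on $J$ and may change from line to line.

Let $\Ent(\mu|\nu)=\mu(\log(\mu/\nu))$ be the relative entropy, and let $U(\beta)=\pi_\beta(-H)$. We measure the effect of heating by the nondecreasing function
\begin{equation}\label{Gamma}
\Gamma(t)=\Ent(\pi_{1-t}|\pi^G)=\int_0^t\big[U(1-u)-U(1-t)\big]du=\int_0^tu\,\Var_{\pi_{1-u}}(H)\,du .
\end{equation}
It involves only the specific heat of the original model.

\subsection{Results}

\begin{theorem}\label{main}
Assume \eqref{hyp}. For every $V$ and every $\delta\le\delta_0$,
\begin{equation}\label{ent}
\Gamma(c\delta)\le\Ent(\pi^{PCA}|\pi^G)\le C\,\Gamma(C\delta)
\end{equation}
and
\begin{equation}\label{tv}
1-e^{-\Gamma(c\delta)/2}\le\|\pi^{PCA}-\pi^G\|_{TV}\le\sqrt{C\,\Gamma(C\delta)} .
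\end{equation}
\end{theorem}

\begin{corollary}\label{iff}
Consider any sequence of systems satisfying \eqref{hyp} with the same $J$, and let $\delta\to0$ along it. The following are equivalent.
\begin{itemize}
\item[(i)] For every $L>0$, the PCA with parameter $L\delta$ satisfies $\|\pi^{PCA}-\pi^G\|_{TV}\to0$.
\item[(ii)] For every $L>0$, $\Gamma(L\delta)\to0$.
\item[(iii)] For every $L>0$, $\|\pi_{1-L\delta}-\pi^G\|_{TV}\to0$.
\end{itemize}
\end{corollary}

Hypotheses (a) and (b) are unchanged when $\delta$ is multiplied by a constant, so they imply (i) by \cite{DSS}. The criterion therefore covers every ferromagnet covered there. It also has explicit consequences that need no information on correlations.

\begin{proposition}\label{explicit}
Assume \eqref{hyp} and $\delta\le\delta_0$. Let $\pi^{PCA}_\beta$ be the measure \eqref{pca} for the couplings $\beta\mathbf J$. Then
\begin{align}
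\int_0^1\|\pi_\beta^{PCA}-\pi_\beta\|_{TV}^2\,d\beta&\le C\delta^2|V|,\label{most}\\
\|\pi^{PCA}-\pi^G\|_{TV}&\ge1-\exp\Big(-c\,\delta^2\sum_{i,j}J_{ij}^2\Big),\label{nec}\\
\|\pi^{PCA}-\pi^G\|_{TV}&\le C\delta\Big(\sum_{i,j}J_{ij}^{6/7}\Big)^{7/8}(\log|V|)^{1/8}.\label{every}
\end{align}
\end{proposition}

By \eqref{most} and rescaling, for every ferromagnet (a) alone gives convergence in Lebesgue measure on each bounded interval of inverse temperatures. By \eqref{nec}, (a) cannot be weakened when $\sum J_{ij}^2$ is of order $|V|$, as it is for any nonzero translation invariant interaction on cubes.

The bound \eqref{every} covers the exceptional temperatures, critical ones included. For finite range interactions on $\mathbb Z^d$ it allows $|V|^{1/8-\varepsilon}$ flips per step. The same holds for the chain with $J_{ij}\propto|i-j|^{-2}$, whose intermediate phase is discussed in \cite{DSS} under an unproved decay assumption. More generally, it allows a positive power of $|V|$ whenever $J_{ij}=O(|i-j|^{-d-s})$ with $s>0$.

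Theorem \ref{main} comes from the following comparison, in which the volume plays no role.

\begin{proposition}\label{sandwich}
Assume \eqref{hyp} and $\delta\le\delta_0$. For all $a,b\in V$,
\[
\pi_{1-C\delta}(\s_a\s_b)\le\pi^{PCA}(\s_a\s_b)\le\pi_{1-c\delta}(\s_a\s_b).
\]
\end{proposition}

\subsection{Discussion and open problems}

\begin{itemize}
\item[1-] {\bf A positive density of flips}

Proposition \ref{sandwich} applies when $\delta$ is fixed and $V\uparrow\mathbb Z^d$. If the susceptibility of the model becomes infinite at some $\beta_c\in(0,\infty)$, the corresponding point for $\pi^{PCA}$ exceeds $\beta_c$ by an amount of order exactly $\delta$.

\item[2-] {\bf Origin of the methods}

The idea that the energy of a ferromagnet controls its other even observables goes back to Lebowitz \cite{Le}. Comparing two parameters through their partial derivatives is the strategy of \cite{AG,BGK}. Here the comparison must be uniform as $\delta\to0$ and must allow unbounded degrees. Lemmas \ref{hess} and \ref{tri} make this possible.

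\item[3-] {\bf What remains open}

Theorem \ref{main} extends to unfrustrated interactions by a gauge transformation. It does not cover the frustrated ones allowed in \cite{DSS}, and spin glasses at low temperature off the Nishimori line remain open. We do not expect the exponent $7/8$ to be optimal; any better bound on $\Var(H)$ can be inserted in \eqref{Gamma}. Our results concern the invariant measure, and not the mixing time.
\end{itemize}

\section{Proofs}\label{proofs}

A \emph{ferromagnet} is a measure proportional to $\exp\sum_eK_e\s_e$ on a finite graph, where $K_e>0$ and $\s_e=\s_u\s_v$ for $e=\{u,v\}$. Write $\s_A=\prod_{u\in A}\s_u$. Ginibre's inequality \cite{Gi} says that, for independent copies $\s,\s'$ of a ferromagnet, every product of factors $\s_A\pm\s'_A$ has nonnegative mean. It contains Griffiths' inequality $\Cov(\s_A,\s_B)\ge0$, by which correlations increase with the couplings. A \emph{positive form} is a function $Q_M=\sum_{j<k}M_{jk}\s_j\s_k$ with $M_{jk}=M_{kj}\ge0$.

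\subsection{Proof of Theorem \ref{main}}

Put
\begin{equation}\label{XY}
\cE=-H=\sum_ix_i,\qquad X=\sum_i\frac{\phi_i}{1+\delta\phi_i},\qquad Y=\sum_ix_i\,\frac{1-\delta\phi_i}{1+\delta\phi_i}.
\end{equation}
Then $X$ is the logarithmic derivative in $\delta$ of the product in \eqref{pca}. If $\mathbf J$ is replaced by $\beta\mathbf J$, then $Y$ is its logarithmic derivative in $\beta$ at $\beta=1$. The following estimate is proved in Section \ref{keyproof}.

\begin{proposition}\label{key}
Assume \eqref{hyp} and $0<\delta\le\delta_0$. Let $P,Q$ be positive forms and let $\mu\propto e^P\pi^{PCA}$. Then, with constants independent of $P$ and $Q$,
\begin{gather}
c\,\Cov_\mu(Q,\cE)\le-\Cov_\mu(Q,X)\le C\,\Cov_\mu(Q,\cE),\label{k1}\\
|\Cov_\mu(Q,Y-\cE)|\le\tfrac12\Cov_\mu(Q,\cE),\label{k2}\\
|\Cov_\mu(\log f,X)|\le C\delta\,\Var_\mu(\cE).\label{k3}
\end{gather}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{sandwich}]
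Fix $P$ and $Q$. For $t\ge0$ let $m(t,s)$ be the value of $\mu(Q)$ when $(\mathbf J,\delta)$ is replaced by $(e^{-t}\mathbf J,s)$. These couplings still satisfy \eqref{hyp}. With $X,Y$ computed for them, we have $\partial_sm=\Cov(Q,X)$ and $\partial_tm=-\Cov(Q,Y)$. By \eqref{k1} and \eqref{k2} both derivatives are nonpositive, and
\[
2c_1|\partial_tm|\le|\partial_sm|\le C_1|\partial_tm|\qquad(0<s\le\delta_0)
\]
for some constants $0<c_1\le\frac12$ and $C_1\ge1$. Hence on $[0,\delta]$ the function $s\mapsto m(C_1(\delta-s),s)$ is nondecreasing and $s\mapsto m(2c_1(\delta-s),s)$ is nonincreasing. This gives
\[
m(C_1\delta,0)\le m(0,\delta)\le m(2c_1\delta,0).
\]
Take $\delta_0\le1/(2C_1)$, and note that $e^{-C_1\delta}\ge1-C_1\delta$ and $e^{-2c_1\delta}\le1-c_1\delta$. With $\nu_\beta\propto e^{P+\beta\cE}$, Griffiths' inequality yields
\begin{equation}\label{sand}
\nu_{1-C_1\delta}(Q)\le\mu(Q)\le\nu_{1-c_1\delta}(Q).
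\end{equation}
The proposition is the case $P=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Upper bounds.} Let $\mu_s,f_s,X_s$ stand for $\pi^{PCA},f,X$ with parameter $s$. Put $e(s)=\mu_s(\cE)$, so that $e'(s)=\Cov_{\mu_s}(\cE,X_s)$. Since $\Ent(\mu_s|\pi^G)=\mu_s(\log f_s)-\log\pi^G(f_s)$, the bounds \eqref{k3} and \eqref{k1} give
\[
\frac d{ds}\Ent(\mu_s|\pi^G)=\Cov_{\mu_s}(\log f_s,X_s)\le Cs\Var_{\mu_s}(\cE)\le-Cs\,e'(s).
\]
Integrate by parts, and use \eqref{sand} with $P=0$ and $Q=\cE$:
\[
\Ent(\pi^{PCA}|\pi^G)\le C\int_0^\delta[e(s)-e(\delta)]\,ds
\le C\int_0^\delta[U(1-c_1s)-U(1-C_1\delta)]\,ds\le\frac C{c_1}\Gamma(C_1\delta).
\]
The upper bound in \eqref{tv} follows from Pinsker's inequality $2\|\mu-\nu\|_{TV}^2\le\Ent(\mu|\nu)$.

\emph{Lower bounds.} Let $t=c_1\delta/2$ and $0\le u\le t$. By \eqref{sand} with $P=u\cE$ and $Q=\cE$,
\[
\frac d{du}\log\pi^{PCA}(e^{u\cE})\le U(1-2t+u)\le U(1-t).
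\]
Therefore
\begin{equation}\label{mgf}
\log\pi^{PCA}(e^{t\cE})\le t\,U(1-t).
\end{equation}
Also $\log\pi^G(e^{-t\cE})=-\int_0^tU(1-u)\,du$. By the Cauchy--Schwarz inequality and \eqref{Gamma},
\[
\rho:=\sum_\s\sqrt{\pi^G(\s)\pi^{PCA}(\s)}\le\big[\pi^G(e^{-t\cE})\,\pi^{PCA}(e^{t\cE})\big]^{1/2}\le e^{-\Gamma(t)/2}.
\]
The total variation distance is at least $1-\rho$. By Jensen's inequality the relative entropy is at least $-2\log\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
By \eqref{tv}, (i) and (ii) are equivalent. The bound \eqref{mgf} also holds with $\pi_{1-2t}$ in place of $\pi^{PCA}$, so $\|\pi_{1-2t}-\pi^G\|_{TV}\ge1-e^{-\Gamma(t)/2}$. Thus (iii) implies (ii). The converse is Pinsker's inequality.
\end{proof}

\subsection{Two covariance inequalities}

Both lemmas hold in every ferromagnet. The first is a second order analogue, for even functions, of Newman's covariance inequality \cite{Ne}. Its proof uses clusters of a duplicated system, as in \cite{CMR}.

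\begin{lemma}\label{hess}
Let $F,G$ be $C^2$ functions on the solid cube, invariant under $\s\mapsto-\s$. If $|\partial_j\partial_kF|\le M_{jk}$ and $|\partial_j\partial_kG|\le N_{jk}$ for $j\ne k$, then
\[
|\Cov(F,G)|\le\Cov(Q_M,Q_N).
\]
\end{lemma}

\begin{proof}
Let $\s,\s'$ be independent copies and put $t_u=\s_u\s'_u$. Given $t$, the law of $\s$ is a ferromagnet with couplings $K_{uv}(1+t_ut_v)$. Sample its Edwards--Sokal bonds \cite{ES}. Given $t$ and the bonds, $\s$ takes independent uniform signs $\epsilon_S$ on the clusters $S$, and $t$ is constant on each cluster. Call a cluster positive or negative according to the value of $t$.

Expand $F(\s)=\sum_{\mathcal S}\hat F(\mathcal S)\prod_{S\in\mathcal S}\epsilon_S$ over families $\mathcal S$ of clusters. Only families of even cardinality occur. Now $\s'$ is obtained from $\s$ by reversing the negative clusters. Hence
\[
\Cov(F,G)=\tfrac12\E\big[(F(\s)-F(\s'))(G(\s)-G(\s'))\big]=2\,\E\sum\nolimits^*\hat F(\mathcal S)\hat G(\mathcal S),
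\]
where $\sum^*$ runs over families with an odd number of clusters of each kind. Each such family contains a positive cluster $S$ and a negative cluster $T$.

The mixed difference $\frac14\sum_{\epsilon_S,\epsilon_T}\epsilon_S\epsilon_TF$ is an average of $\sum_{j\in S,k\in T}\partial_j\partial_kF$ over a square. Its absolute value is thus at most $M(S,T):=\sum_{j\in S,k\in T}M_{jk}$. By Parseval's identity, $\sum_{\mathcal S\ni S,T}\hat F(\mathcal S)^2\le M(S,T)^2$, and similarly for $G$. The Cauchy--Schwarz inequality gives
\[
|\Cov(F,G)|\le2\,\E\sum_{S\text{ positive},\ T\text{ negative}}M(S,T)N(S,T).
\]
By the covariance formula above, the right side equals $\Cov(Q_M,Q_N)$.
\end{proof}

The second lemma uses random currents \cite{GHS,Ai}. A current $n$ assigns a nonnegative integer to each edge. Its weight is $w(n)=\prod_eK_e^{n_e}/n_e!$, and $\partial n$ is its set of vertices of odd degree. Let $\W^A$ be the measure on pairs $(n_1,n_2)$ with $\partial n_1=A$ and $\partial n_2=\emptyset$ that gives a pair the mass
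\[
w(n_1)w(n_2)\Big/\Big(\sum_{\partial n=\emptyset}w(n)\Big)^2 .
\]
Repeated vertices in $A$ cancel in pairs. The total mass of $\W^A$ is the correlation $\langle\s_A\rangle\le1$. From now on, clusters and connections refer to the edges with $n_1+n_2>0$. Each cluster contains an even number of points of $A$. The switching lemma gives
\begin{equation}\label{switch}
\W^A[u\lr v]=\langle\s_A\s_u\s_v\rangle\langle\s_u\s_v\rangle .
\end{equation}
Let $[aj|bk]$ be the event that $a\lr j$, $b\lr k$ and $a\not\lr b$. Put $W(aj|bk)=\W^{ajbk}[aj|bk]$. By \eqref{switch} and parity,
\begin{equation}\label{cov}
\Cov(\s_a\s_b,\s_j\s_k)=\W^{abjk}[a\not\lr b]=W(aj|bk)+W(bj|ak).
\end{equation}
Let $G_\Lambda$ be the two-point function of the ferromagnet induced on $\Lambda$, set to zero if an argument lies outside $\Lambda$. Both currents vanish on the edges leaving a cluster, so the weights factorize over a cluster and its complement. In particular, if $S$ is the cluster of $b$,
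\begin{equation}\label{cond}
W(aj|bk)=\W^{bk}\big[G_{S^c}(a,j)\big].
\end{equation}

\begin{lemma}\label{tri}
Let $Q$ be a positive form and put $D(j,k)=\Cov(Q,\s_j\s_k)$. Fix a vertex $i$ and numbers $0\le L_j\le K_{ij}$, $j\ne i$, with sum $\ell$. Then for every vertex $k$,
\[
\sum_jL_jD(j,k)\le(1+\ell)D(i,k)+\sum_jL_jD(j,i).
\]
\end{lemma}

\begin{proof}
We first show that the two-point function of any ferromagnet satisfies
\begin{equation}\label{ext}
\sum_jL_jG(a,j)\le(1+\ell)G(a,i).
\end{equation}
By \eqref{switch}, $G(a,j)\le G(a,i)+\W^{aj}[i\not\lr j]$. On the last event both currents vanish on the edge $ij$. Setting $n_1=1$ there multiplies the weight by $K_{ij}$ and produces the sources $a,i$. From the new pair one recovers $j$: it is the only vertex joined to $i$ by an occupied edge and connected to $a$ off $i$. Hence $\sum_jK_{ij}\W^{aj}[i\not\lr j]\le G(a,i)$, and \eqref{ext} follows.

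By linearity we may take $Q=\s_a\s_b$. Split $W(aj|bk)$ according to whether $i$ lies in the cluster $S$ of $b$. For the part with $i\notin S$, use \eqref{cond} and apply \eqref{ext} in $S^c$. After summation against $L_j$, this part contributes at most $(1+\ell)W(ai|bk)$.

For the part with $i\in S$, factorize over the cluster $T$ of $a$ instead. By \eqref{switch} in $T^c$, this part equals
\[
\W^{aj}\big[G_{T^c}(b,i)\,G_{T^c}(i,k)\big]\le W(aj|bi).
\]
Thus $\sum_jL_jW(aj|bk)\le(1+\ell)W(ai|bk)+\sum_jL_jW(aj|bi)$. Add the same inequality with $a$ and $b$ exchanged, and use \eqref{cov}.
\end{proof}

\subsection{Proof of Proposition \ref{key}}\label{keyproof}

The measure $\mu$ is the $\s$-marginal of the ferromagnet
\[
\hat\mu(\s,\tau)\propto\exp\Big[P(\s)+\sum_{i,j}J_{ij}\s_i\tau_j+q\sum_i\s_i\tau_i\Big].
\]
Let $\bar i$ be the vertex carrying $\tau_i$. We take $\delta_0\le e^{-2}$, so that $q\ge1$. Covariances refer to $\hat\mu$, and we write $\cD=\Cov(Q,\cE)\ge0$. Define
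\[
y_i=\sum_jJ_{ij}(\s_i\tau_j+\tau_i\s_j),\qquad |y_i|\le2J .
\]
Given $\s$, the variables $\s_i\tau_i$ are independent, with means $\tanh(q+x_i)=(1-\delta\phi_i)/(1+\delta\phi_i)$. Hence
\begin{equation}\label{given}
\hat\mu\Big(\sum_i\s_i\tau_i\,\Big|\,\s\Big)=|V|-2\delta X,\qquad
\hat\mu\Big(\sum_iy_i\,\Big|\,\s\Big)=2Y .
\end{equation}

\medskip\noindent\emph{Step 1: second derivatives.}
Let $R=I+\mathbf J$, so that $R^m\le R^4$ entrywise for $0\le m\le4$. Say that a function of $\s$ has \emph{size} $\alpha$ if it has an even $C^2$ extension $F$ to $[-1,1]^V$ with $|\partial_j\partial_kF|\le\alpha(R^4)_{jk}$ for $j\ne k$.

On the solid cube, $|x_l|\le J$, $|\partial_jx_l|\le CR_{lj}$ and $|\partial_j\partial_kx_l|\le R_{lj}R_{lk}$. So $\sum_l\psi(x_l)$ has size $C\sup_{[-J,J]}(|\psi'|+|\psi''|)$. In particular:
\begin{itemize}
\item[-] $X$ and $\sum_ie^{2x_i}$ have size $C$;
\item[-] $\log f$, $Y-\cE$ and $X-\sum_ie^{-2x_i}$ have size $C\delta$.
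\end{itemize}
We claim that, for $s=\pm1$,
\begin{equation}\label{size}
\sum_i\big[\hat\mu(e^{sy_i}|\s)-e^{2sx_i}\big]\quad\text{has size }C\delta .
\end{equation}
Let $g(x)=\delta^{-1}\log(1+\delta e^{-2x})$. This function and its first three derivatives are bounded by $C$ on $[-2J,2J]$. Moreover $\log\cosh(q+x)=x+\delta g(x)$ up to an additive constant. Therefore
\[
\hat\mu(e^{sy_i}|\s)=\frac{\cosh(q+(1+s)x_i)}{\cosh(q+x_i)}\prod_{l\ne i}\frac{\cosh(q+x_l+sJ_{il}\s_i\s_l)}{\cosh(q+x_l)}=e^{2sx_i+\delta u_i},
\]
where
\[
u_i=g((1+s)x_i)-g(x_i)+\sum_lJ_{il}\int_0^{s\s_i\s_l}g'(x_l+vJ_{il})\,dv .
\]
The derivative $\partial_j$ of the $l$-th integral is bounded by $C(R_{ij}+R_{lj})$. Its derivative $\partial_j\partial_k$ is bounded by $C(R_{ij}+R_{lj})(R_{ik}+R_{lk})$. It follows that $|u_i|\le C$, $|\partial_ju_i|\le C(R^2)_{ij}$ and
\[
|\partial_j\partial_ku_i|\le CM^i_{jk},\qquad M^i_{jk}:=(R^2)_{ij}(R^2)_{ik}+\sum_lJ_{il}R_{lj}R_{lk}.
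\]
By the product rule, $|\partial_j\partial_k[e^{2sx_i}(e^{\delta u_i}-1)]|\le C\delta M^i_{jk}$. Since $\sum_iM^i\le R^4+JR^2$ entrywise, this proves \eqref{size}.

\medskip\noindent\emph{Step 2: upper bounds.}
Let $Q_*=Q_{R^4}$. By Lemma \ref{hess}, $|\Cov(Q,F)|\le\alpha\Cov(Q,Q_*)$ for every $F$ of size $\alpha$. We show that
\begin{equation}\label{short}
\Cov(Q,Q_*)\le C\cD .
\end{equation}
Let $D$ be as in Lemma \ref{tri}, for the ferromagnet $\hat\mu$. Applied at $i$ with the single weight $L_{\bar i}=1\le q$, that lemma gives $D(\bar i,k)\le2D(i,k)+D(i,\bar i)$ for every $k$. Applied at $\bar i$ with weights $L_j=J_{ij}$, it then gives
\[
\sum_jJ_{ij}D(j,k)\le(1+J)D(\bar i,k)+\sum_jJ_{ij}D(j,\bar i)\le C\big[D(i,k)+d_i\big],
\]
where $d_i=D(i,\bar i)+\sum_jJ_{ij}D(i,j)$.

Put $T_m=\sum_{j,k}(\mathbf J^m)_{jk}D(j,k)$, so that $T_0=0$ and $T_1=\cD$. Multiply the last inequality by $(\mathbf J^m)_{ik}$ and sum over $i,k\in V$. This gives $T_{m+1}\le C(T_m+\sum_id_i)$ for $m=1,2,3$. By \eqref{given} and Step 1,
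\[
\sum_id_i=\cD-2\delta\Cov(Q,X)\le\cD+C\delta\Cov(Q,Q_*).
\]
Hence
\[
\Cov(Q,Q_*)=\frac12\sum_{m=1}^4\binom4mT_m\le C\cD+C\delta\Cov(Q,Q_*),
\]
and \eqref{short} follows if $\delta_0$ is small. We conclude that
\begin{equation}\label{master}
|\Cov(Q,F)|\le C\alpha\,\cD\qquad\text{for every $F$ of size $\alpha$.}
\end{equation}
This gives the upper bound in \eqref{k1} and, for small $\delta_0$, also \eqref{k2}. Next apply \eqref{short} with $Q=Q_*$, and then with $Q=\cE$. We get $\Var(Q_*)\le C\Cov(Q_*,\cE)\le C\Var(\cE)$. By Lemma \ref{hess}, $|\Cov(\log f,X)|\le C\delta\Var(Q_*)$, which proves \eqref{k3}.

\medskip\noindent\emph{Step 3: the lower bound in \eqref{k1}.}
By \eqref{master} we may assume $\cD>0$. The idea is that the $i$-th term of $X$ is close to $e^{-y_i}$, and that tilting by $e^{-y_i}$ removes the couplings $J_{ij}$ at site $i$.

Fix $i$. For $r\in[0,1]$ let $z(r)=\hat\mu(e^{(r-1)y_i})\in[e^{-2J},e^{2J}]$. The measure $\hat\mu_r=e^{(r-1)y_i}\hat\mu/z(r)$ is a ferromagnet. With primes denoting an independent copy, put
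\[
N_i(r)=z(r)^2\Cov_{\hat\mu_r}(Q,y_i)
=\frac{z(0)^2}2\,\hat\mu_0\otimes\hat\mu_0\big[(Q-Q')(y_i-y_i')e^{r(y_i+y_i')}\big].
\]
By Ginibre's inequality, $N_i$ is an entire power series with nonnegative coefficients. Direct computation gives $N_i(1)=\Cov(Q,y_i)$ and $N_i'(1)=\Cov(Q,y_i^2)$. Moreover,
\begin{equation}\label{remove}
-\Cov(Q,e^{-y_i})=z(0)\big[\hat\mu_1(Q)-\hat\mu_0(Q)\big]=z(0)\int_0^1\frac{N_i(r)}{z(r)^2}\,dr\ge e^{-6J}\int_0^1N_i(r)\,dr .
\end{equation}
Write $\sum_iN_i(r)=\sum_{m\ge0}a_mr^m$. By \eqref{given} and \eqref{k2},
\[
\sum_ma_m=2\Cov(Q,Y)\ge\cD .
\]
By Griffiths' inequality $\Cov(Q,y_i^m)\ge0$ for all $m$. Hence \eqref{size} with $s=1$ and \eqref{master} give
\[
\sum_m(m+1)a_m=\sum_i\Cov(Q,y_i+y_i^2)\le2\sum_i\Cov(Q,e^{y_i})\le C\cD .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_i\int_0^1N_i(r)\,dr=\sum_m\frac{a_m}{m+1}\ge\frac{(\sum_ma_m)^2}{\sum_m(m+1)a_m}\ge c\,\cD .
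\]
So \eqref{remove} gives $-\Cov(Q,\sum_ie^{-y_i})\ge c\,\cD$. By Step 1, $X-\sum_i\hat\mu(e^{-y_i}|\s)$ has size $C\delta$. Using \eqref{master} once more, we get $-\Cov(Q,X)\ge(c-C\delta)\cD$. A last reduction of $\delta_0$ completes the proof. \qed

\subsection{Proof of Proposition \ref{explicit}}

Take $\delta_0$ so small that the arguments of $\Gamma$ in Theorem \ref{main} are at most $\frac12$. For the couplings $\beta\mathbf J$, the function \eqref{Gamma} is at most $t\beta[U(\beta)-U((1-t)\beta)]$. Since $0\le U\le J|V|$, a change of variable gives
\[
\int_0^1t\beta\big[U(\beta)-U((1-t)\beta)\big]d\beta\le t\int_{1-t}^1\beta U(\beta)\,d\beta\le t^2J|V| .
\]
Together with \eqref{tv}, this proves \eqref{most}.

For $0\le\beta\le1$, conditioning on all spins but $\s_i$ shows that $\Var_{\pi_\beta}(\s_i\s_j)\ge\cosh^{-2}(2J)$ for $j\ne i$. By Griffiths' inequality, $\Var_{\pi_\beta}(H)\ge c\sum_{i,j}J_{ij}^2$. Now \eqref{Gamma} and \eqref{tv} give \eqref{nec}.

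In the same way, \eqref{every} follows from the auxiliary bound below, used with $K_{ij}=2\beta J_{ij}$ and $\beta\in[\frac12,1]$. Its proof rests on the martingale argument of Aizenman, Kesten and Newman \cite{AKN}, which Hutchcroft \cite{Hu} adapted to random currents. A qualitative relative is Raoufi's theorem on the continuity of the energy \cite{Ra}.

\begin{lemma}
For a ferromagnet on $N$ vertices, with $\Sigma=\sum_eK_e^{6/7}$,
\[
\Var\Big(\sum_eK_e\s_e\Big)\le2\,\Sigma^{7/4}(6+4\log N)^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $S$ and $T$ be the clusters of $b$ and $a$. By \eqref{cond}, \eqref{switch}, factorization, and two uses of the Cauchy--Schwarz inequality,
\[
W(aj|bk)^2\le\W^{bk}\big[G_{S^c}(a,j)^2\big]=\W^{bk}[aj|bk]
=\W^\emptyset\big[1_{j\in T}\,G_{T^c}(b,k)\big]\le\W^\emptyset[aj|bk]^{1/2}.
\]
Let $p(e,e')$ be the $\W^\emptyset$-probability that $e$ and $e'$ join the same two distinct clusters. By \eqref{cov}, $\Cov(\s_e,\s_{e'})\le2p(e,e')^{1/4}$. Put $v_e=K_e^{6/7}$ and $\kappa_e=K_e^{10/7}$, so that $K_e=v_e^{3/4}\kappa_e^{1/4}$. H\"older's inequality gives
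\begin{equation}\label{holder}
\Var\Big(\sum_eK_e\s_e\Big)\le2\,\Sigma^{3/2}\Big(\W^\emptyset\Big[\sum_{\{S,T\}}\kappa(S,T)^2\Big]\Big)^{1/4}.
\end{equation}
Here the sum is over pairs of distinct clusters, and $\kappa(S,T)$ is the sum of $\kappa_e$ over the edges joining them.

Condition on the parities of $n_1$ and $n_2$. The occupied edges then have the law of the union of a fixed set with $\{e:\zeta_e=1\}$, where the $\zeta_e$ are independent Bernoulli variables of means $p_e=\tanh^2K_e$. The variables $\xi_e=\kappa_e(1-\zeta_e/p_e)$ are centred, with variances $\kappa_e^2/\sinh^2K_e\le v_e$. For a cluster $T$, let $h(T)$ be the sum of $\xi_e$ over the edges meeting $T$. Put $v_x=\sum_{e\ni x}v_e$ and $v(T)=\sum_{x\in T}v_x\le2\Sigma$. Vertices with $v_x=0$ may be discarded.

Explore the cluster $T_x$ of $x$ one vertex at a time, revealing at each vertex the $\zeta_e$ not yet seen. The sum of the revealed $\xi_e$ is a martingale. Stop it just before the total $v$-weight of the processed vertices would exceed $s$. This shows that $\E[h(T_x)^2;\,v(T_x)\le s]\le s$. Since $1/v=1/(2\Sigma)+\int_v^{2\Sigma}s^{-2}ds$ and $v(T_x)\ge v_x$, we obtain
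\[
\E\sum_Th(T)^2=\sum_xv_x\,\E\frac{h(T_x)^2}{v(T_x)}\le\sum_xv_x\Big(1+\log\frac{2\Sigma}{v_x}\Big)\le2\Sigma(1+\log N).
\]
Now explore all the clusters $T^1,T^2,\dots$ in turn, each from the first unvisited vertex. Let $g_m$ be the increment of the martingale during the exploration of $T^m$. By orthogonality, $\E\sum_mg_m^2\le\Sigma$. An edge between distinct clusters has $\zeta_e=0$, so $h(T^m)-g_m=\sum_{l<m}\kappa(T^l,T^m)$. Therefore
\[
\E\sum_{l<m}\kappa(T^l,T^m)^2\le\E\sum_m\big(h(T^m)-g_m\big)^2\le\Sigma\,(6+4\log N).
\]
Average over the parities and insert this in \eqref{holder}.
\end{proof}

\section{Spin glasses on the Nishimori line}\label{glass}

Hypothesis (b) can also be removed for a class of frustrated models. In this section we drop both parts of \eqref{hyp}. Let the couplings $K_e=2J_{ij}$, $e=\{i,j\}$, be independent random variables. They satisfy the \emph{Nishimori condition} if the law of each $K_e$ has the form $e^u\nu_e(du)$ with $\nu_e$ symmetric. Examples are Gaussian couplings with mean equal to their variance, and couplings equal to $\pm k_e$ with probabilities $e^{\pm k_e}/(2\cosh k_e)$. The graph and the strengths are arbitrary, so ordered phases and multicritical points are included.

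\begin{theorem}\label{nish}
Under the Nishimori condition, for every $V$ and every $\delta\in(0,1)$,
\[
\E\,\|\pi^{PCA}-\pi^G\|_{TV}^2\le\tfrac12\,\delta^2|V| .
\]
\end{theorem}

\begin{proof}
We begin with Nishimori's gauge argument \cite{Ni}. Draw $K$, draw $\s$ from $\pi^G$, and put $\xi_e=K_e\s_e$. The partition function satisfies $Z(K)=Z(\xi)$. Hence the joint law of $(\xi,\s)$ is
\[
\frac{\exp\sum_e\xi_e\s_e}{Z(\xi)}\prod_ee^{\xi_e}\nu_e(d\xi_e).
\]
Summing over $\s$ shows that $\xi$ has the same law as $K$. Now $\phi_i=\exp(-\sum_{e\ni i}\xi_e)$, and the symmetry of the $\nu_e$ gives $\E\phi_i^2=1$.

Finner's inequality \cite{Fi} states that $\E\prod_iF_i\le\prod_i(\E F_i^2)^{1/2}$ for nonnegative functions of independent variables, if each variable enters at most two of the functions. It gives
\[
\log\E f\le\frac12\sum_i\log\big(1+2\delta\,\E\phi_i+\delta^2\big)\le\delta\sum_i\E\phi_i+\tfrac12\delta^2|V| .
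\]
Since $\log(1+u)\ge u-u^2/2$ for $u\ge0$, we also have $\E\log f\ge\delta\sum_i\E\phi_i-\frac12\delta^2|V|$. By \eqref{pca} and Jensen's inequality,
\[
\E\Ent(\pi^G|\pi^{PCA})=\E\log\pi^G(f)-\E\log f\le\log\E f-\E\log f\le\delta^2|V| .
\]
Pinsker's inequality completes the proof.
\end{proof}

As an application, consider the Sherrington--Kirkpatrick model, in which the $K_e$ are centred Gaussians of variance $\beta^2/|V|$. Its couplings violate the summability assumption of \cite{DSS}. Shifting their means to $\beta^2/|V|$ gives a Nishimori law, with density $\prod_e(e^{K_e}/\E e^{K_e})$. The average of this density over all gauge transformations is $Z/\E Z$. The total variation distance is gauge invariant, so Theorem \ref{nish} gives, for the centred model,
\[
\E\Big[\frac Z{\E Z}\,\|\pi^{PCA}-\pi^G\|^2_{TV}\Big]\le\tfrac12\delta^2|V| .
\]
For $\beta<1$, $\log(Z/\E Z)$ converges in law to a Gaussian variable \cite{ALR}. Hence (a) alone implies that $\|\pi^{PCA}-\pi^G\|_{TV}\to0$ in probability, for every $\beta<1$.

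\end{document}
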